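# Unmasked Joint Mirror Procedure: Controlling False Discovery Rate with a Partial Order Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint mirror (JM) procedure identifies features that are non-null in each of $K$ tests. It controls the false discovery rate (FDR) by masking the p-values while the rejection region is chosen, and it uses the product order to make that region interpretable. We ask how much protection the order gives when the mask is removed. We show that any monotone region, chosen in full view of the data, controls the FDR in finite samples once a penalty is added to the mirror count, and we determine the sharp order of this penalty. With $m$ features and $s$ discoveries, the order is $(\log m)^{K-1}$ for small $s$. For larger $s$ it is $(s\ell)^{1/2}\log^{3/4}(e+s/\ell)$ when $K=2$ and $(s\ell)^{1-1/K}$ when $K\ge3$, where $\ell=\log(e+m/s)$. We also show that the mask cannot replace the order in mediation analysis. In the Gaussian linear model with $n$ subjects and exact t-tests, conditional mirror conservatism fails. Every JM procedure is asymptotically valid if $\log m=o(n^{1/3})$, but the FDR of the oracle JM procedure can tend to one if $\log m\ge Cn^{1/3}$. Our guarantee holds in this model for all $m$ and all $n\ge4$.

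## 1 Introduction

Suppose that each of $m$ features carries $K$ p-values and is of interest only if all $K$ null hypotheses are false. In replicability analysis, the p-values come from $K$ studies. In mediation analysis, $K=2$ and they test the two links of a causal path.

The JM procedure of Deng, He and Zhang (2023) estimates the number of false discoveries in a region by counting the p-value vectors in its $K$ mirror images. Building on Barber and Candès (2015) and Lei and Fithian (2018), it lets the analyst shrink the region while a mask hides which vectors are rejections and which are mirror images. Its variant JM.Max uses a single chain of cubes, so the analyst has no choice to exploit. JM.EmptyPoset allows every region and would be worthless without the mask. Between them lies JM.Product, whose regions are monotone in the product order. This raises a question: *how much of the validity of JM.Product does the order supply by itself?* The question matters because analysts have often seen the p-values already. We will see that it also matters because the mask can leak.

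Existing results do not answer it. Lei, Ramdas and Fithian (2021) impose shape constraints but rely on masking. The simultaneous bounds of Katsevich and Ramdas (2020) and Li, Maathuis and Goeman (2024) are built from a single nested path. Zhang (2026) studies the failure of mirror thresholds under dependence across features, whereas our features are independent. The closest mathematical results are the matching theorems of Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989), and their analogues in higher dimensions (Dudley, 1982; Karp, Luby and Marchetti-Spaccamela, 1984). Applied directly, they give a penalty of at least $\sqrt m$, however few discoveries are made. We localize them to small regions. Our contributions are as follows.

- *Finite sample control without masking.* A penalized mirror count bounds the number of false discoveries in all monotone regions at once (Theorem 1). For $K=2$, the alternative distributions may differ arbitrarily between features.
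- *Sharpness.* We find the order of the worst FDR inflation when the penalty is omitted. The inflation vanishes exactly when the number of discoveries is much larger than $(\log m)^{K-1}$ (Theorem 2).
- *A phase transition in mediation analysis.* We derive the joint null density of the two mediation p-values. It satisfies our assumption but violates that of the JM procedure. Without the order, JM breaks down at $\log m\asymp n^{1/3}$ (Theorem 3).

Section 2 presents the procedure and its properties, Section 3 treats mediation analysis, and Section 4 concludes. The supplement contains all proofs.

## 2 Methodology

### 2.1 Basic setups

Fix $K\ge2$. Feature $i$ has p-values $\mathbf p_i=(p_{1i},\dots,p_{Ki})$ and a fixed state $\boldsymbol\theta_i\in\{0,1\}^K$, with $\theta_{ki}=0$ when its $k$th null hypothesis is true. The feature is null if some $\theta_{ki}=0$. Let $\sigma_k$ replace the $k$th coordinate $t_k$ of a vector by $1-t_k$. For $\mathcal R\subseteq\mathcal Q:=[0,1/2)^K$, define
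$$
R(\mathcal R)=\sum_i\mathbf 1\{\mathbf p_i\in\mathcal R\},\quad
A(\mathcal R)=\sum_{k,i}\mathbf 1\{\mathbf p_i\in\sigma_k\mathcal R\},\quad
V(\mathcal R)=\sum_{k,i}\mathbf 1\{\theta_{ki}=0,\ \mathbf p_i\in\mathcal R\}.
$$
The false discovery proportion (FDP) is the fraction of rejected features that are null. It is at most $\mathrm{mFDP}=V/(R\vee1)$, which weights a false discovery by its number of null components. The expectation of mFDP is the modified FDR (mFDR) of Deng et al.

In a JM procedure, the analyst shrinks the region starting from $\mathcal Q$. For a feature in the current region or one of its mirror images, she sees only the masked vector $\tilde{\mathbf p}_i=(\min\{p_{ki},1-p_{ki}\})_{k\le K}$. She also sees the other features in full and the current counts $A$ and $R$. She stops and rejects the features in the region when
$$
\widehat{\mathrm{FDP}}(\mathcal R)=\frac{1+A(\mathcal R)}{R(\mathcal R)\vee1}\le q .
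$$
Deng et al. prove FDR control under *conditional mirror conservatism*: given the other components of $\mathbf p_i$, a null component is no more likely to fall in an interval $I\subseteq[0,1/2]$ than in $1-I$.

**Definition 1 (Monotone region).** A set $\mathcal R$ is monotone if $\mathbf t\in\mathcal R$ and $\mathbf 0\le\mathbf t'\le\mathbf t$ coordinatewise imply $\mathbf t'\in\mathcal R$.

The regions of JM.Max and JM.Product are monotone. We work under the following assumption.

**Assumption 1.** The vectors $\mathbf p_i$ are independent, their null components are uniform, and one of the following holds.

(a) $K=2$, and whenever $\theta_{ki}=0$, the other component of $\mathbf p_i$ is stochastically nonincreasing in $p_{ki}$.

(b) The law of $\mathbf p_i$ depends only on $\boldsymbol\theta_i$ and has independent components.

### 2.2 Unmasked joint mirror procedure

For $y\ge0$, let
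$$
h(y)=\begin{cases}y^{1/2}\log^{3/4}(e+y),&K=2,\\ \max\{y^{1/2},\,y^{1-1/K}\},&K\ge3.\end{cases}
$$
For $s\ge1$, put
$$
\ell_s=\log(e+m/s),\qquad x_s=\max\{1,\ s/\ell_s^{K-1}\},\qquad \Psi(s)=\ell_s^{K-1}h(x_s).
$$
To interpret $\Psi$, consider a monotone region holding about $s$ null vectors. Its boundary can pass through about $\ell_s^{K-1}$ mutually incomparable boxes, each holding about $x_s$ vectors. In each box, an analyst who sees the data can collect about $h(x_s)$ more false discoveries than mirror images.

**Theorem 1 (Finite sample mFDR control).** *Under Assumption 1, there is a constant $C_K$, depending only on $K$, such that with probability at least $1-1/(Km)$,*
$$
V(\mathcal R)\le A(\mathcal R)+C_K\Big\{1+\frac{A(\mathcal R)}s\Big\}\Psi(s)\tag{1}
$$
*for all monotone $\mathcal R$ and all $s\in[1,m+1]$. Consequently, $\mathrm{FDR}\le\mathrm{mFDR}\le q$ for every rule that, using all the data, either rejects nothing or selects a monotone region with*
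$$
\frac{1+A(\mathcal R)+2C_K\Psi(1+A(\mathcal R))}{R(\mathcal R)\vee1}\le q.\tag{2}
$$

We call such a rule an *unmasked JM procedure*. For example, one may run JM.Product with many bandwidths and keep the best region that satisfies (2).

One may also maximize $R(\mathcal R)$ subject to (2), which requires no bandwidth. Suppose the $\mathbf p_i$ are drawn from a fixed mixture. Since $\max_{s\le m+1}\Psi(s)=o(m)$, every fixed monotone region with $\mathbb EA<q\,\mathbb ER$ satisfies (2) with probability tending to one. The maximizer then makes at least as many discoveries as that region.

**Remark 1.** When $K\ge3$, the common law in Assumption 1(b) cannot be dropped. Let each $p_{1i}$ be null, let $p_{2i}=i/(2m+2)$ and $p_{3i}=1/2-p_{2i}$, and let any other components be zero. The masked vectors are pairwise incomparable. Hence some monotone region has $A=0$ and about $m/2$ discoveries, all false.

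### 2.3 Sharpness of the penalty

Now suppose that the analyst keeps the original estimator and insists only on making many discoveries. Consider all rules that either reject nothing or select a monotone region with $\widehat{\mathrm{FDP}}\le q$ and $R\ge s$. Let $\mathrm{FDR}^*(m,s)$ be the supremum of the FDR over these rules and over all models satisfying Assumption 1.

**Theorem 2 (Worst FDR without masking).** *Fix $K\ge2$ and $q\in(0,1)$. There are constants $c,C>0$ such that, for all large $m$ and all $1\le s\le cm$,*
$$
c\min\Big\{1,\frac{\Psi(s)}s\Big\}\le\mathrm{FDR}^*(m,s)-q\le C\min\Big\{1,\frac{\Psi(s)}s\Big\}.\tag{3}
$$
*The lower bound persists if $c\Psi(s)$ is added to the numerator of $\widehat{\mathrm{FDP}}$. If $s=o\{(\log m)^{K-1}\}$, then $\mathrm{FDR}^*(m,s)\to1$.*

*For $K=2$, both (3) and this limit remain true when the supremum is restricted to JM procedures that respect the mask.*

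Thus, in this range, $\mathrm{FDR}^*(m,s)\to q$ if and only if $s/(\log m)^{K-1}\to\infty$. At no scale can the penalty be reduced by more than a constant factor. The last assertion holds because, under Assumption 1(a), the masked vectors can disclose what the mask is meant to hide.

## 3 Mediation Analysis

### 3.1 Joint distribution of the p-values

Consider the model used in the simulations of Deng et al.,
$$
M_i=\alpha_iX+\epsilon_i,\qquad Y_i=\beta_iM_i+\beta_0X+e_i,\qquad i=1,\dots,m,\tag{4}
$$
with independent standard normal errors and $n\ge4$ subjects. We condition on a nonconstant exposure $X$, fit intercepts, and set $\nu=n-2$. Let $p_{1i}$ and $p_{2i}$ be the two-sided t-test p-values for $\alpha_i=0$ and $\beta_i=0$. They are asymptotically independent and are usually treated as independent (Dai, Stanford and LeBlanc, 2022; Liu and Lin, 2026). In finite samples they are dependent, because both involve the residual variance of $M_i$.

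Drop the index $i$. Let $\tanh z_1$ be the absolute sample correlation of $M$ and $X$. Let $\tanh z_2$ be the absolute partial correlation of $Y$ and $M$ given $X$. Then $p_k$ is a strictly decreasing function of $z_k$.

**Proposition 1.** *Model (4) satisfies Assumption 1(a). If $\alpha=0$, then $(p_1,p_2)$ has density*
$$
f(p_1,p_2)=\frac{\cosh^\nu z_2}{2\cosh\zeta}\Big\{\frac1{\cosh^\nu(z_2-\zeta)}+\frac1{\cosh^\nu(z_2+\zeta)}\Big\},\qquad\sinh\zeta=\frac{|\beta|}{\cosh z_1}.\tag{5}
$$

For $\beta\ne0$, the function $f(p_1,1)=\cosh^{-\nu-1}\zeta$ is strictly decreasing in $p_1$. By continuity, conditional mirror conservatism fails for every $n$ and every $\beta\ne0$.

**Example 1.** Take $n=250$, $\alpha=0$ and $\beta=0.375$, one of the null configurations of Deng et al. By (5), the ratio $f(\mathbf p)/\{f(\sigma_1\mathbf p)+f(\sigma_2\mathbf p)\}$ is about $1.3$ at $\mathbf p=(10^{-3},10^{-3})$ and about $2.2$ at $(10^{-6},10^{-2})$. Conditional mirror conservatism would make it at most one.

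### 3.2 JM procedure without a partial order

When the $\mathbf p_i$ have a common density $f$, the *oracle* JM procedure of Deng et al. reveals features in increasing order of $f(\tilde{\mathbf p}_i)/\sum_kf(\sigma_k\tilde{\mathbf p}_i)$. It is their most powerful rule, and it is the rule that JM.EmptyPoset estimates.

**Theorem 3 (Phase transition).** *Fix $q\in(0,1)$ and let $n\to\infty$ in model (4).*

*(a) If $\log m=o(n^{1/3})$, then $\mathrm{FDR}\le q+o(1)$, uniformly over all JM procedures and all coefficients.*

*(b) Let $\alpha_i=0$ and $\beta_i=\beta$ for all $i$, with $\beta\ne0$ fixed. There is $C=C(\beta,q)$ such that the FDR of the oracle JM procedure tends to one whenever $\log m\ge Cn^{1/3}$.*

The exponent $1/3$ also appears in Liu and Shao (2014), where it comes from miscalibrated t-tests of skewed data. Here every null p-value is exactly uniform.

By Proposition 1, Theorem 1 applies to model (4) for all $m$ and $n$. So does the upper bound in (3), which covers JM.Product with any kernel and bandwidth, provided its result is reported only when $R\ge s$. The product order therefore gives a guarantee that the mask does not.

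**Remark 2.** JM.Max needs no penalty. Under Assumption 1(a), $\mathbb P(\mathbf p_i\in\mathcal R)\le\mathbb P(\mathbf p_i\in\sigma_k\mathcal R)$ whenever $\theta_{ki}=0$ and $\mathcal R$ is monotone. Along a fixed chain of regions, this is the cumulative condition under which the Barber–Candès rule controls the FDR (Li and Zhang, 2023, Theorem 1 with one group).

## 4 Discussions

The product order can replace the mask at a cost of order $\Psi$ in the mirror count, and at no smaller cost. For large $K$, the threshold $(\log m)^{K-1}$ suggests that masking will remain essential in applications such as the eight-study analysis of Crohn's disease in Deng et al. In mediation analysis, our results favor keeping the order even when the mask is used.

We have not made $C_K$ explicit or studied (2) numerically. The proof of Theorem 1 reduces every model to uniform points with fair signs, so the constant could be calibrated by simulation. It also remains open whether the particular kernel rule in JM.Product controls the FDR exactly in model (4).

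## Supplement: Proofs of the Theoretical Results

Constants $c,C>0$ may change from line to line. They depend only on $K$ in Section S1, and only on $K$ and $q$ in Section S2.

### S1 Finite sample mFDR control

The function $h$ is increasing, $h(y)/y$ is decreasing, and $h(1)\le2$. For $x\ge1$,
$$
h(y)\le h(x)(y/x)^{1/2}\quad(y\le x),\qquad h(y)\le Ch(x)(y/x)^{1-1/(2K)}\quad(y\ge x).\tag{6}
$$
We will also use
$$
\log(em)\le3\log(e+x)\log(e+m/x)\le C\,\frac{h(x)^2}{x}\log(e+m/x),\qquad\log(e+m/x_s)\le K\ell_s.\tag{7}
$$

Let $(\mathbf u_i,\xi_i)$, $i\ge1$, be independent and uniform on $[0,1]^K\times\{\pm1\}$. Below, $D$ ranges over monotone subsets of $[0,1]^K$. Such a set has the same trace on a finite sample as a finite union of boxes $[\mathbf 0,\mathbf t]$ with rational corners. We take suprema over this countable class, which includes the empty set. Put
$$
\Delta_j=\max_D\sum_{i\le j}\xi_i\mathbf 1\{\mathbf u_i\in D\}.
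$$
We need two lemmas. The first is known, and the second is its localization.

**Lemma 1.** *For all $j\ge1$, $c\,h(j)\le\mathbb E\Delta_j\le Ch(j)$.*

**Lemma 2.** *Let $m_0\le m$, and let $N^\pm(D)$ count the $i\le m_0$ with $\mathbf u_i\in D$ and $\xi_i=\pm1$. With probability at least $1-(K^22^Km)^{-1}$,*
$$
N^+(D)\le\Big\{1+\frac{h(x)}x\Big\}N^-(D)+Ch(x)\log^{K-1}(e+m/x)
$$
*for all monotone $D$ and all $x\in\{1,2,4,\dots\}$ with $x\le2m$.*

**Proof of Theorem 1.** Under Assumption 1(b), fix a state $\boldsymbol\theta$ and an index $k$ with $\theta_k=0$, and consider the features in that state. Let $\xi_i=1$ if $p_{ki}<1/2$, and $\xi_i=-1$ otherwise. Put $u_{ki}=2\tilde p_{ki}$, and represent each other $p_{li}$ as its quantile function evaluated at an independent uniform $u_{li}$. A monotone $\mathcal R$ pulls back to a monotone $D$. The numbers of these features in $\mathcal R$ and $\sigma_k\mathcal R$ are then $N^+(D)$ and $N^-(D)$.

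Under Assumption 1(a), consider the features with $\theta_{1i}=0$; the case $k=2$ is symmetric. Define $\xi_i$ as before. Represent $p_{2i}=F_i^{-1}(\eta_i\mid p_{1i})$ through its conditional quantile function, with $\eta_i$ uniform and independent of $p_{1i}$. Put $p_{2i}^\circ=F_i^{-1}(\eta_i\mid1/2)$ and $\mathbf p_i^\circ=(\tilde p_{1i},p_{2i}^\circ)$. By assumption, $p_{2i}\ge p_{2i}^\circ$ if $\xi_i=1$, and $p_{2i}\le p_{2i}^\circ$ if $\xi_i=-1$. So for every monotone $\mathcal R$,
$$
\mathbf 1\{\mathbf p_i\in\mathcal R\}\le\mathbf 1\{\xi_i=1,\ \mathbf p_i^\circ\in\mathcal R\},\qquad
\mathbf 1\{\mathbf p_i\in\sigma_1\mathcal R\}\ge\mathbf 1\{\xi_i=-1,\ \mathbf p_i^\circ\in\mathcal R\}.
$$
The variables $\xi_i$, $\tilde p_{1i}$ and $p_{2i}^\circ$ are independent. Condition on the $p_{2i}^\circ$ and relabel them in nondecreasing order. Let $\mathbf u_i=(2\tilde p_{1i},u_{(i)})$, where the $u_{(i)}$ are the order statistics of a fresh uniform sample. Up to labeling, the $(\mathbf u_i,\xi_i)$ are independent and uniform. Moreover, $\mathbf u_i\le\mathbf u_j$ implies $\mathbf p_i^\circ\le\mathbf p_j^\circ$. Hence $\{i:\mathbf p_i^\circ\in\mathcal R\}=\{i:\mathbf u_i\in D\}$ for some monotone $D$.

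In either case, apply Lemma 2 to each of at most $K2^K$ groups and add the results. With probability at least $1-1/(Km)$,
$$
V\le A+A\,h(x)/x+Ch(x)\log^{K-1}(e+m/x)
$$
for all monotone regions and all dyadic $x\le2m$. Choose $x\le x_s<2x$. Then $h(x)/x\le2\Psi(s)/s$, and the last term is at most $C\Psi(s)$ by (7). This proves (1).

For the second claim we may assume $q\ge1/m$, since otherwise no region satisfies (2). Where (1) holds, taking $s=1+A$ shows that (2) implies $V\le qR-1$. Hence $\mathrm{mFDP}\le q-1/m$ on this event. Elsewhere $\mathrm{mFDP}\le K$, so $\mathrm{mFDR}\le q$. ∎

**Proof of Lemma 1.** For $K=2$, take a maximum matching of plus points to minus points lying below them in the product order. By the up-right matching theorem, the expected number of unmatched points has order $j^{1/2}\log^{3/4}j$. The lower bound is due to Shor (1986), and the upper bound to Leighton and Shor (1989) and Rhee and Talagrand (1988); see Coffman and Shor (1991) for this formulation. By Hall's theorem, the number of unmatched points is $2\Delta_j-\sum_{i\le j}\xi_i$. Since also $\mathbb E\Delta_j>0$ for each $j$, the claim follows.

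For $K\ge3$ we include the standard argument. Let $J=\lfloor K^{-1}\log_2j\rfloor$. For $r\le J$, let $D_r^-$ and $D_r^+$ be the unions of the dyadic cubes of side $2^{-r}$ that are contained in $D$ and that meet $D$, respectively. Each planar slice of these sets is bounded by a lattice path, so each set has at most $4^{2^{r(K-1)}}$ possible values. The set $D_r^+\setminus D_r^-$ has at most one cube on each diagonal, so its volume is at most $K2^{-r}$.

Split $D$ into $D_0^-$, the increments $D_r^-\setminus D_{r-1}^-$, and a remainder inside $D_J^+\setminus D_J^-$. Bound the signed sum over the remainder by the number of points in the latter set. Bernstein's inequality and a union bound at each level give
$$
\mathbb E\Delta_j\le C\sum_{r=0}^J\big\{(j2^{r(K-2)})^{1/2}+2^{r(K-1)}\big\}+Cj2^{-J}\le Cj^{1-1/K}.
$$

For the lower bound, use a grid of side $1/g$ with $g=\lceil j^{1/K}\rceil$. Some layer of cells with a common index sum has at least $g^{K-1}/K$ cells. Let $D$ consist of all lower layers and of those cells in this layer whose signed sum is positive. The lower layers contribute zero on average. Each cell holds exactly one point, with a plus sign, with probability at least $c$. Hence $\mathbb E\Delta_j\ge cg^{K-1}$. ∎

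**Proof of Lemma 2.** Fix $x$, and put $\varepsilon=h(x)/x\le2$ and $v(B)=m_0\operatorname{vol}(B)$. The set function
$$
S(B)=N^+(B)-(1+\varepsilon)N^-(B)+\varepsilon v(B)/2
$$
is additive and has mean zero. We first bound an offset supremum, in the spirit of Liang, Rakhlin and Sridharan (2015):
$$
\mu:=\mathbb E\sup_D\{S(D)-\varepsilon v(D)/16\}\le Ch(x)\log^{K-1}(e+m/x).\tag{8}
$$

*Step 1: chains of boxes.* For $a\in\{0,1,\dots\}^K$ with coordinate sum $|a|$, let
$$
Q_a=\prod_k(2^{-a_k-1},2^{-a_k}],\qquad y_a=v(Q_a)=m_02^{-|a|-K},\qquad Q_a^\downarrow=\bigcup_{j\ge1}Q_{a+(j,\dots,j)}.
$$
The boxes partition $(0,1]^K$. They fall into chains whose indices differ by multiples of $(1,\dots,1)$. Every point of $Q_a^\downarrow$ lies below every point of $Q_a$. So if $D$ meets a chain, its intersection with that chain is $(D\cap Q_a)\cup Q_a^\downarrow$ for some $a$. Since $v(Q_a^\downarrow)=y_a/(2^K-1)$,
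$$
\mu\le\sum_a\mathbb E(G_a-c\varepsilon y_a)_+,\qquad G_a=\sup_D|S(D\cap Q_a)|+|S(Q_a^\downarrow)|.\tag{9}
$$

*Step 2: one box.* Let $p\in\{1,4K\}$. Changing one signed point changes $\Delta_j$ by at most two. Lemma 1 and the bounded differences inequality therefore give $\|\Delta_j\|_p\le Ch(j)$. By symmetrization,
$$
\Big\|\sup_D\big|N^\pm(D\cap Q_a)-v(D\cap Q_a)/2\big|\Big\|_p\le4\|\Delta_N\|_p,
$$
where $N$ is binomial with mean $y_a/2$ and independent of $(\Delta_j)$. Now use $h(N)\le h(y_a)(1+N/y_a)$. The term $S(Q_a^\downarrow)$ is a sum of bounded independent centered variables with total variance at most $Cy_a$. We obtain
$$
\mathbb EG_a\le Ch(y_a)\quad\text{for all }a,\qquad\|G_a\|_{4K}\le Ch(y_a)\quad\text{if }y_a\ge1.
$$
If $y_a\le x$, the summand in (9) is at most $Ch(x)(y_a/x)^{1/2}$ by (6). If $y_a>x$, use $(G-u)_+\le G^{4K}/u^{4K-1}$ with $u=c\,h(x)y_a/x$. By (6), the summand is then at most $Ch(x)\,x/y_a$.

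There are at most $(r+1)^{K-1}$ boxes with $|a|=r$. With $r_0=\log_2(m_0/x)-K$, it follows that
$$
\mu\le Ch(x)\sum_{r\ge0}(r+1)^{K-1}2^{-|r-r_0|/2},
$$
which proves (8).

*Step 3: concentration.* For $w\in\{1,2,4,\dots\}$ with $w\le2m$, let $Z_w=\sup\{S(D):v(D)\le w\}$. Then $\mathbb EZ_w\le\mu+\varepsilon w/16$. We use Talagrand's inequality in the form of Bousquet (2002). Let $Z$ be the supremum of a countable family of sums of i.i.d. centered terms bounded by $b$, each sum having variance at most $\tau^2$. Then $Z\le2\mathbb EZ+\tau\sqrt{2t}+4bt/3$ with probability at least $1-e^{-t}$.

Here $b\le4$ and $\tau^2\le5w$. So with that probability,
$$
Z_w\le2\mu+\varepsilon w/8+C(\sqrt{wt}+t)\le2\mu+\varepsilon w/4+Ct/\varepsilon.
$$
Take $t=C\log(em)$, with $C$ large enough for a union bound over the at most $(2+\log_2m)^2$ pairs $(x,w)$. Given $D$, the least $w\ge v(D)$ satisfies $w\le2v(D)+1$. Therefore
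$$
N^+(D)-(1+\varepsilon)N^-(D)=S(D)-\varepsilon v(D)/2\le2\mu+1+Ct/\varepsilon.
$$
By (7), $t/\varepsilon\le Ch(x)\log(e+m/x)$. Together with (8), this completes the proof. ∎

### S2 Sharpness of the penalty

**Proof of Theorem 2.** If $A\le qR$ and $R\ge s$, then (1) gives $\mathrm{FDP}\le q+2C_K\Psi(s)/s$. The exceptional event has probability at most $1/m\le\Psi(s)/s$. This proves the upper bound.

*Step 1: the model.* Let $m_0=\lceil m/2\rceil$ features have a null first component and other components uniform on $(0,1/4)$. Let the remaining features be signals, with first component zero and other components uniform on $(1/4,1/2)$. All components are independent. After rescaling, the masked null vectors and their signs are the $(\mathbf u_i,\xi_i)$ of Lemma 2.

Almost surely, every signal is incomparable with every masked null vector. Thus, for each monotone $D$ and each $0\le j\le m-m_0$, there is a monotone region with
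$$
V=N^+(D),\qquad A=N^-(D),\qquad R=V+j.\tag{10}
$$
It is generated by the masked null vectors in $D$ and the $j$ signals with the smallest second components. In this model $\mathrm{FDP}=V/(R\vee1)$.

*Step 2: the region.* We may assume $s\ge\ell_s^{K-1}$. Otherwise replace $s$ by the larger number $s'=\lceil\log^{K-1}(e+m)\rceil$, for which $\Psi(s)\asymp\Psi(s')\asymp s'$. In particular, $\Psi(s)\le2s$.

Layer $r$ consists of the $b_r=\binom{r+K-1}{K-1}$ boxes $Q_a$ with $|a|=r$, each with mean count $y_r=m_02^{-r-K}$. Let $B_r=\bigcup_{|a|>r}Q_a$. Then $v(B_r)\asymp b_ry_r$ and $v(B_{r+1})\ge v(B_r)/2$. For $s\le cm$, we can therefore choose $r$ with $4s\le v(B_r)<8s$. It follows that $2^r/(r+1)^{K-1}\asymp m/s$, so $b_r\asymp\ell_s^{K-1}$ and $y_r\asymp x_s\ge1$.

In each box of layer $r$, choose a subset that is monotone within the box and has the largest signed sum. Let $T\ge0$ be the total of these sums. Distinct boxes of a layer are incomparable. So these subsets, together with $B_r$ and the coordinate hyperplanes, form a monotone set $D$. By the Paley–Zygmund inequality, each box holds at least $y_r/2$ points with probability at least $c$. Lemma 1 then gives
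$$
\mathbb ET\ge c\,b_rh(y_r)\ge c\Psi(s).
$$
Let $\Sigma=N^+(B_r)-N^-(B_r)$. Then $V\ge T$, $V-A=T+\Sigma$, and $\mathbb E|\Sigma|\le C\sqrt s$.

*Step 3: the FDR.* Let $\mathcal E$ be the event that $N^-(B_r)\ge s$ and that $B_r$ and layer $r$ together hold at most $C_1s$ points. For large $C_1$, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le C/s$. Since $T$ is at most the number of points in layer $r$, we have $\mathbb ET^2\le Cs^2$. Hence $\mathbb E(T\mathbf 1_{\mathcal E^c})\le C\sqrt s$.

Fix $c_0\in(0,1)$. On $\mathcal E^c$, reject nothing. On $\mathcal E$, choose $j$ in (10) so that
$$
R=\max\big\{V,\ \lceil(1+A+c_0\Psi(s))/q\rceil\big\}.
$$
Then $s\le R\le C_2s$, with $C_2$ free of $c_0$, so enough signals are available when $s\le cm$. The region satisfies $\widehat{\mathrm{FDP}}\le q$ even with $c_0\Psi(s)$ added to the numerator. On $\mathcal E$,
$$
V-qR\ge\min\{(1-q)V,\ V-A-2-c_0\Psi(s)\}\ge(1-q)T-|\Sigma|-2-c_0\Psi(s).
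$$
Dividing by $R$ and taking expectations gives
$$
\mathrm{FDR}-q\ge\frac{(1-q)\mathbb ET}{C_2s}-c_0\frac{\Psi(s)}s-\frac C{\sqrt s}.
$$
By (7), $\Psi(s)^2/s=\ell_s^{K-1}h(x_s)^2/x_s\ge c\log m$. The last term is thus $o\{\Psi(s)/s\}$, uniformly in $s$. Taking $c_0$ small proves the lower bound.

*Step 4: few discoveries.* The number of minimal points among $\mathbf u_1,\dots,\mathbf u_{m_0}$ has mean asymptotic to $(\log m)^{K-1}/(K-1)!$ and variance $O\{(\log m)^{K-1}\}$ (Bai et al., 1998). Their signs are independent and fair. The monotone set generated by the minimal plus points contains no other point. With $j=0$, it gives $A=0$, $\mathrm{FDP}=1$ and $R\ge c(\log m)^{K-1}$, with probability tending to one. This proves the limit.

*Step 5: respecting the mask.* Let $K=2$, and let $L$ be a multiple of four. Replace the second component of each null feature by
$$
\big(\lfloor Lp_{2i}\rfloor+\tfrac12\mathbf 1\{p_{1i}<1/2\}\big)/L.
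$$
Assumption 1(a) holds, and the masked vectors now determine all the data. So a JM procedure may, as its first move, select the region with the largest FDP among monotone regions with $\widehat{\mathrm{FDP}}\le q$ and $R\ge s$. It selects the empty region if there is none. As $L\to\infty$ with $m$ fixed, the order relations among the masked vectors are unchanged with probability tending to one. Hence this largest FDP is also unchanged, and the lower bounds carry over. ∎

### S3 Mediation analysis

**Proof of Proposition 1.** By symmetry, take $\beta\ge0$. Let $S_1\sim\chi_\nu$ be the length of the residual of $M$ on $(1,X)$. The component of $Y$ along this residual is $W=\beta S_1+Z$, and the residual of $Y$ on $(1,X,M)$ has length $S_2$. Here $Z\sim N(0,1)$, $S_2\sim\chi_{\nu-1}$ and $M$ are independent, and $p_2$ decreases in $|W|/S_2$. If $\beta=0$, then $p_2$ is uniform and independent of $p_1$.

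If $\alpha=0$, then $p_1$ is uniform. The length $H\sim\chi_{\nu+1}$ of the centered vector $M$ is independent of $z_1$, and $S_1=H/\cosh z_1$. Given $p_1$, we thus have $W=\gamma H+Z$ with $\gamma=\sinh\zeta$. Now $|W|$ is stochastically increasing in $\gamma$, and $\gamma$ is nondecreasing in $p_1$. This proves Assumption 1(a).

Write $W=Ur$, where $U^2=W^2+S_2^2$ and $r$ is the signed partial correlation. At $\gamma=0$, the variables $H$, $U\sim\chi_\nu$ and $r$ are independent. The likelihood ratio of $r$ at $\gamma$ against $\gamma=0$ is therefore
$$
\mathbb E\,e^{\gamma rHU-\gamma^2H^2/2}=(\cosh\zeta)^{-\nu-1}\,\mathbb E\,e^{r(\tanh\zeta)HU}=(\cosh\zeta)^{-\nu-1}(1-r\tanh\zeta)^{-\nu}.
$$
The first equality rescales $H$. The second holds because the duplication formula gives $\mathbb E(HU)^j=\Gamma(\nu+j)/\Gamma(\nu)$. Averaging over $r=\pm\tanh z_2$ gives (5). ∎

**Proof of Theorem 3.** Let $g_\nu(z)=c_\nu\cosh^{1-\nu}z$, with $c_\nu\asymp\sqrt\nu$, be the density of $z=\operatorname{artanh}r$ at $\gamma=0$. When $\alpha=0$, the variable $z_1$ has density $2g_{\nu+1}$ on $(0,\infty)$. By the likelihood ratio above, $z$ given $z_1$ has density
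$$
g_\nu(z-\zeta)\{1+\tanh\zeta\tanh(z-\zeta)\},\tag{11}
$$
and $z_2=|z|$. Put $\zeta_0=\operatorname{arsinh}|\beta|$. Since $d\zeta/dz_1=-\tanh\zeta\tanh z_1$, we have $0\le\zeta_0-\zeta\le z_1^2/2$.

*(a)* Choose $\delta$ with $\nu\delta^3\to0$ and $\nu\delta^2/\log(mn)\to\infty$. For a feature with $\alpha=0$, call a point *regular* if $z_1\le\delta$ and $|z_2-\zeta_0|\le2\delta$. By (11), its p-value vector is irregular with probability at most $C\sqrt\nu\,e^{-c\nu\delta^2}=o(1/m)$, uniformly in $\beta$.

Let $\mathbf t\in\mathcal Q$ be regular. The reflection $\sigma_1$ moves $\zeta$ to some $\zeta'\in[\zeta,\zeta+\delta^2/2]$. View (5) as a function of $\zeta=u$. For $u\in[\zeta,\zeta']$ we have $|u-z_2|\le3\delta$, and
$$
-\partial_u\log f=\tanh u+\nu\{(1-\pi)\tanh(u-z_2)+\pi\tanh(u+z_2)\},
$$
where $\pi$ is the share of the second term in (5). Either $u+z_2\le6\delta$, or $\pi\le(\cosh3\delta/\cosh6\delta)^\nu\le1/\nu$ for large $n$. In both cases the right side is at most $2+6\nu\delta$. Hence
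$$
f(\mathbf t)\le\omega f(\sigma_1\mathbf t),\qquad\omega=\exp(\delta^2+3\nu\delta^3)\to1.
$$

Let $\mathcal H$ consist of the features with $\beta_i=0$, together with those having $\alpha_i=0$ and a regular masked vector. This set is determined by the masked vectors. With probability $1-o(1)$, it contains every null feature lying in $\mathcal Q$. Condition on all masked vectors, on which features are initially masked, and on the features outside $\mathcal H$. The masked members of $\mathcal H$ then lie in $\mathcal Q$ independently, each with odds at most $\omega$.

Under this condition, the optional stopping lemma of Lei and Fithian (2018, Lemma 2), as adapted in the supplement of Deng et al., gives $\mathbb E\{R_{\mathcal H}/(1+A_{\mathcal H})\}\le\omega$. Here $R_{\mathcal H}$ and $A_{\mathcal H}$ are the final counts of any JM procedure, restricted to $\mathcal H$. The stopping rule implies $R_{\mathcal H}/(R\vee1)\le qR_{\mathcal H}/(1+A_{\mathcal H})$. Thus $\mathrm{FDR}\le\omega q+o(1)$.

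*(b)* Let $\delta=\lambda\nu^{-1/3}$ for a constant $\lambda$, and consider
$$
\mathcal G=\{\delta\le z_1\le2\delta,\ \ \zeta_0-2\delta\le z_2\le\zeta_0-\delta\}.
$$
The null medians of $z_1$ and $z_2$ are $O(\nu^{-1/2})=o(\delta)$. So for large $n$, $\mathcal G\subset\mathcal Q$, and on $\mathcal G$ the reflection $\sigma_k$ replaces $z_k$ by a number $z_k'=o(\delta)$.

Fix $\mathbf t\in\mathcal G$. Then $\zeta-z_2\ge\delta/2$, and $\sigma_1$ moves $\zeta$ to $\zeta'\ge\zeta+c\delta^2$, with $c$ depending only on $\beta$. The second term in (5) is at most the first, so
$$
\frac{f(\mathbf t)}{f(\sigma_1\mathbf t)}\ge\frac12\Big\{\frac{\cosh(\zeta'-z_2)}{\cosh(\zeta-z_2)}\Big\}^\nu\ge\frac12e^{c\lambda^3},\qquad
\frac{f(\mathbf t)}{f(\sigma_2\mathbf t)}\ge\frac12\Big\{\frac{\cosh z_2\,\cosh(\zeta-z_2')}{\cosh z_2'\,\cosh(\zeta-z_2)}\Big\}^\nu.
$$
The last expression in braces tends uniformly to $\cosh^2\zeta_0>1$. For a large enough $\lambda=\lambda(\beta,q)$ and all large $n$, therefore,
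$$
\mathcal G\subseteq\mathcal G^*:=\{\mathbf t\in\mathcal Q:f(\sigma_1\mathbf t)+f(\sigma_2\mathbf t)\le qf(\mathbf t)/2\}.
$$

By (11) and $\cosh u\le e^{u^2/2}$, we have $\mathbb P(\mathbf p_i\in\mathcal G)\ge c\nu\delta^2e^{-4\nu\delta^2}$. If $\log m\ge4\lambda^2n^{1/3}$, then $\mathbb ER(\mathcal G^*)\to\infty$, while $\mathbb EA(\mathcal G^*)\le q\,\mathbb ER(\mathcal G^*)/2$. Both counts are binomial, so $\widehat{\mathrm{FDP}}(\mathcal G^*)\le q$ with probability tending to one.

The oracle procedure reveals every masked vector outside $\mathcal G^*$ before any vector inside it. With probability tending to one, it therefore stops with a nonempty rejection set no later than when it reaches $\mathcal G^*$. All features are null, so its FDR tends to one. ∎
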